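# The Length of Proofs about Only-Knowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levesque's logic of only-knowing turns nonmonotonic inference into ordinary theorem proving. Belle and Lakemeyer extended its propositional proof theory to many agents by means of an infinite hierarchy of axiom systems. We determine, for every valid propositional formula with two agents, how many lines its shortest proof in their calculus has, up to a constant factor and an additive quadratic term. The answer is exponential already for textbook default reasoning. Given $n$ birds, and the defaults that known birds normally fly and known penguins normally do not, it takes at least $2^{n-1}$ lines to show that the first bird is believed to fly. For single-agent subjective formulas, the lower bounds persist, up to a constant factor, in every sound schematic system whose side conditions inspect only a bounded number of objective formulas. We also show that the hierarchy does not collapse. For each $t\ge2$ there are formulas that are axioms at stage $t+1$, need exponentially many lines at stage $t$, and are unprovable at stage $t-1$.

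## 1 Introduction

Levesque (1990) observed that default conclusions become theorems once we can say that a knowledge base is *all* that an agent knows. His proof theory adds a single special axiom, A5, to familiar principles of belief. It says that every consistent state of affairs is conceivable: the agent either considers it possible or rules it out.

With many agents, a state of affairs includes what the others believe, and the appeal to consistency threatens to become circular. Lakemeyer (1993) restricted A5 to formulas that do not mention only-knowing, which leaves the system incomplete. Halpern and Lakemeyer (2001) obtained completeness by adding a validity operator. Belle and Lakemeyer (2010) showed that this operator can be avoided. They introduce A5 in stages $AX^1,AX^2,\ldots$, each appealing to consistency at the stage before, and illustrate the result with a six-line derivation of a default conclusion.

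Two questions remain. Do derivations stay short as the knowledge base grows? And are all the stages needed?

Suppose that all Alice knows about each of $n$ animals is
$$
\mathit{bird}\ \land\ (L\,\mathit{bird}\land\neg L\neg\mathit{fly}\supset\mathit{fly})\ \land\ (L\,\mathit{penguin}\land\neg L\,\mathit{fly}\supset\neg\mathit{fly}),
\tag{1}
$$
where $L$ denotes her beliefs and defaults are written as in Konolige (1988). This knowledge base determines a unique epistemic state, in which she believes that all the animals fly. The animals have nothing to do with each other, and the penguin default never applies. Yet every proof that she believes the *first* animal to fly has at least $2^{n-1}$ lines.

The example is an instance of the following results.

1. A shortest proof of a valid formula with $m$ modal subformulas has between $\mathrm{wit}$ and $O(\mathrm{wit}+m^2)$ lines. Here $\mathrm{wit}$ is the least number of possibilities that must be conceivable for the formula to hold. The worst case is $\Theta(2^m)$.
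2. For single-agent subjective formulas, the lower bound applies, with a loss of a factor $O(2^r)$, to every sound schematic system whose side conditions inspect at most $r$ objective formulas. Among such systems Levesque's is therefore essentially optimal, formula by formula.
3. For $n$ independent copies of an autoepistemic knowledge base that can be consistently believed, we find the exact growth rate of proofs of ignorance about an unrelated atom. It is the value of a linear program.
4. No stage of the hierarchy is complete, and each stage from the third on is exponentially stronger than its predecessor on formulas that both prove.

The lower bounds are unconditional. They hold although any tautology counts as one line and side conditions are checked for free. The upper bounds use the same measure, so individual lines may be long.

We know of no earlier lower bounds for these systems. Rosati (2000) determined the complexity of the single-agent decision problem, but this does not bound the length of proofs whose axioms are themselves hard to recognize. The closest result is by Beyersdorff (2013), who proved an exponential bound for one particular calculus, the skeptical autoepistemic sequent calculus of Bonatti and Olivetti (2002). Hrubeš (2007) proved exponential bounds for Hilbert systems of modal logics such as K. His formulas cannot be reused here, since valid formulas about belief alone turn out to have short proofs. Our counting of A5 instances is related to the counting of instantiations in expansion calculi for quantified Boolean formulas (Beyersdorff and Blinkhorn 2020). The incompleteness of the first stage was already known (Halpern and Lakemeyer 2001).

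We begin by reviewing the logic. We then characterize proof length, extend the lower bound to other axiomatizations, and apply it to default reasoning. The last sections treat the hierarchy, the validity operator, and two stronger forms of the axioms.

## 2 The Logic and Its Axioms

There are two agents, $a$ (Alice) and $b$ (Bob). Throughout, $i$ is one of them and $j$ is the other. Formulas are built from a countably infinite set $\Phi$ of atoms, the constants $\top,\bot$, Boolean connectives, and operators $L_i,N_i$. We write
$$
O_i\alpha\ \text{ for }\ L_i\alpha\land N_i\neg\alpha,
\qquad
\Diamond_i\alpha\ \text{ for }\ N_i\neg\alpha\supset\neg L_i\neg\alpha .
$$
A formula is *objective* if it has no operators, and *basic* if it has no $N_a$ or $N_b$. It is *$i$-modal* if it has the form $L_i\alpha$ or $N_i\alpha$. Boolean combinations of constants and $i$-modal formulas are *$i$-subjective*. Boolean combinations of constants, atoms and $j$-modal formulas are *$i$-objective*.

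A *world* is a subset of $\Phi$, and $\mathcal W$ is the set of worlds. Let $\mathbb E^0=\{\emptyset\}$, and let $\mathbb E^{k+1}$ consist of all subsets of $\mathcal W\times\mathbb E^k$. The members of $\mathbb E^k$ are the *$k$-structures*. A model $(e_a,e_b,w)$ consists of a structure for each agent and a world, at which atoms are evaluated. For $e_a\in\mathbb E^{k+1}$:

- $e_a,e_b,w\models L_a\alpha$ iff $e_a,e',w'\models\alpha$ for all $(w',e')\in e_a$;
- $e_a,e_b,w\models N_a\alpha$ iff $e_a,e',w'\models\alpha$ for all $(w',e')\in(\mathcal W\times\mathbb E^k)\setminus e_a$.

Bob's operators are symmetric. A formula is *valid* if it is true in all models deep enough to interpret it. If it mentions only Alice, her structure can be taken to be a set of worlds, as in Levesque's logic.

Let $\mathcal{ONL}^0$ be the set of basic formulas. Let $\mathcal{ONL}^1$ consist of the formulas in which no $N_j$ lies in the scope of $L_i$ or $N_i$. For $t\ge1$, let $\mathcal{ONL}^{t+1}$ consist of the Boolean combinations of formulas $\alpha$, $L_i\alpha$, $N_i\alpha$ with $\alpha\in\mathcal{ONL}^t$. Each language is closed under subformulas and Boolean combinations. The definitions also give, for $t\ge0$:

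**(S)** If a $j$-modal formula occurs in a formula of $\mathcal{ONL}^{t+1}$ within the scope of $L_i$ or $N_i$, then it belongs to $\mathcal{ONL}^t$.

For $t\ge1$, the system $AX^t$ has modus ponens, necessitation for $L_i$ and $N_i$, and the following axioms, where $AX^0$ is multi-agent K45.

- **A1.** All instances of propositional tautologies.
- **A2.** $L_i(\alpha\supset\beta)\supset(L_i\alpha\supset L_i\beta)$.
- **A3.** $N_i(\alpha\supset\beta)\supset(N_i\alpha\supset N_i\beta)$.
- **A4.** $\sigma\supset L_i\sigma\land N_i\sigma$, for $i$-subjective $\sigma$.
- **A5.** $N_i\alpha\supset\neg L_i\alpha$, if $\neg\alpha$ is $i$-objective and, for some $s<t$, belongs to $\mathcal{ONL}^s$ and is $AX^s$-consistent.

*Levesque's system* is the part of $AX^1$ that mentions only Alice. We rely on the following results.

**Theorem 2.1 (Belle and Lakemeyer 2010).** *Validity does not depend on which sufficient depths are used. A basic formula is K45-consistent iff it is satisfiable. For $t\ge1$, a formula of $\mathcal{ONL}^t$ is provable in $AX^t$ iff it is valid.*

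So the side condition of A5 says that $\neg\alpha$ is a satisfiable $i$-objective formula of $\mathcal{ONL}^{t-1}$. The union $AX^\omega$ of all stages proves exactly the valid formulas.

A proof is a sequence of lines, each an axiom or obtained by a rule from earlier lines. For $t\le\omega$, let $\mathrm{len}_t(\alpha)$ be the least number of lines in an $AX^t$-proof of $\alpha$.

To obtain lower bounds we need models in which some instances of A5 fail. Halpern and Lakemeyer (2001) treat $L_i$ and $N_i$ as independent modalities, and we do the same.

**Definition 2.2.** A *frame* has a nonempty set $S_i$ of *states* for each agent. A *possibility* for $i$ is a member of $\mathcal W\times S_j$. Each $s\in S_i$ comes with two arbitrary sets $A(s),B(s)$ of possibilities for $i$. Formulas are evaluated at *points* $(s_a,s_b,w)$ as above, with $L_i$ ranging over $A(s_i)$ and $N_i$ over $B(s_i)$.

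The truth of an $i$-subjective formula depends only on a state of $i$, and that of an $i$-objective formula only on a possibility for $i$. For $i$-objective $\beta$, the formula $\Diamond_i\beta$ holds at $s$ iff some member of $A(s)\cup B(s)$ satisfies $\beta$.

**Lemma 2.3.** *If the A5 instances used in a proof hold throughout a frame, then so does its conclusion.*

*Proof.* A1–A3 hold at all points. So does A4, because evaluating $L_i$ or $N_i$ leaves the state of $i$ unchanged. The rules preserve truth at all points. ∎

**Lemma 2.4.** *There is a frame $F^c$ such that a formula is satisfiable iff it is true at some point of $F^c$.*

*Proof.* Take the canonical Kripke model of $AX^\omega$, regarded as a normal modal logic with four operators. For a maximal consistent set $\Gamma$, let $\Gamma_i$ be its $i$-subjective part. By A4, every $L_i$-successor or $N_i$-successor $\Delta$ of $\Gamma$ has $\Delta_i=\Gamma_i$.

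Take the sets $\Gamma_i$ as the states of $i$. Let $A(\Gamma_i)$ consist of the pairs $(\Delta\cap\Phi,\Delta_j)$ for the $L_i$-successors $\Delta$ of $\Gamma$, and define $B(\Gamma_i)$ likewise from $N_i$. These sets depend only on $\Gamma_i$. The usual induction shows that $(\Gamma_a,\Gamma_b,\Gamma\cap\Phi)$ satisfies exactly the members of $\Gamma$. Hence every satisfiable formula is true at some point.

The A5 instances are subjective theorems, so they hold at all states. By Lemma 2.3, every valid formula holds at all points. ∎

We call the states and possibilities of $F^c$ *real*. We shall often add new states to $F^c$. This does not affect truth at the old ones.

## 3 Proof Length

An instance of A5 asserts that one thing is conceivable. We show that the number of such assertions needed for a formula determines the length of its shortest proof.

**Definition 3.1.** Let $H=(H_a,H_b)$, where $H_i$ is a set of satisfiable $i$-objective formulas, and let $|H|=|H_a|+|H_b|$. An *$H$-frame* is a frame throughout which $\Diamond_i h$ holds, for both $i$ and all $h\in H_i$. We say that $H$ *suffices* for $\alpha$ if $\alpha$ holds throughout every $H$-frame. The *witness number* $\mathrm{wit}(\alpha)$ is the least $|H|$ such that $H$ suffices for $\alpha$.

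For this section, fix $t\ge1$ and a valid $\alpha\in\mathcal{ONL}^t$ with $m\ge1$ distinct modal subformulas. Let $M_i$ be the set of its $i$-modal subformulas. Let $P_i$ be the set of atoms and $j$-modal formulas that occur in $\alpha$ within the scope of $L_i$ or $N_i$.

A *guess* for $i$ is a truth assignment $c$ to $M_i$, and a *pattern* for $i$ is a truth assignment $z$ to $P_i$. We identify assignments with the conjunctions that describe them. By (S), patterns are $i$-objective formulas of $\mathcal{ONL}^{t-1}$.

A Boolean combination $\phi$ of members of $M_i\cup P_i$ receives a truth value $\phi[c,z]$. This applies to the arguments of the members of $M_i$, and to
$$
\lambda_i=\bigwedge_{L_i\phi\in M_i}(L_i\phi\supset\phi),
\qquad
\nu_i=\bigwedge_{N_i\phi\in M_i}(N_i\phi\supset\phi).
$$
Say that $c$ *admits* $z$ if $\lambda_i[c,z]$ or $\nu_i[c,z]$ is true. In a frame, each state determines a guess and each possibility determines a pattern. The guess of $s$ admits the pattern of every member of $A(s)\cup B(s)$.

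**Lemma 3.2.** $\mathrm{wit}(\alpha)\le2^m+1$.

*Proof.* For each guess for $i$ that fails to admit some satisfiable pattern, put one such pattern into $H_i$. Then $|H|\le2^{|M_a|}+2^{|M_b|}\le2^m+1$. In an $H$-frame $F$, the guess of each state of $i$ admits all members of $H_i$. By the choice of $H_i$, it admits every satisfiable pattern.

Form the disjoint union of $F$ and $F^c$. For each state $s$ of $F$, with guess $c$, add to $A(s)$ all real possibilities whose pattern $z$ makes $\lambda_i[c,z]$ true. Enlarge $B(s)$ likewise, using $\nu_i$.

By induction, no subformula of $\alpha$ changes its value at any point. Indeed, a false $L_i\phi$ keeps its counterexample, and if $L_i\phi$ was true then $\lambda_i$ ensures that the added possibilities satisfy $\phi$. The same goes for $N_i\phi$.

Now $A(s)\cup B(s)$ contains every real possibility, so all A5 instances hold throughout the new frame. Since $\alpha$ is provable, it holds there by Lemma 2.3. Hence it holds throughout $F$. ∎

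Next, fix any finite $H$ that suffices for $\alpha$. For each $h\in H_i$, choose a real possibility $x_h$ satisfying $h$, and let $z_h$ be its pattern.

We define sets $V_i^k$ of guesses by elimination. The set $V_i^0$ contains all guesses for $i$. A pattern for $i$ is *$k$-allowed* if it agrees with some member of $V_j^k$ on $P_i\cap M_j$. A guess $c$ belongs to $V_i^{k+1}$ iff:

- **(a)** $c$ admits $z_h$ for every $h\in H_i$;
- **(b)** for each $L_i\phi\in M_i$ that $c$ makes false, some $k$-allowed $z$ makes $(\lambda_i\land\neg\phi)[c,z]$ true, and likewise for $N_i\phi$ and $\nu_i$.

Let $\Theta_i^k$ be the disjunction of $V_i^k$.

**Lemma 3.3.** *$\Theta_a^m\land\Theta_b^m$ has an $AX^t$-proof of $O(|H|+m^2)$ lines.*

*Proof.* A tautological consequence of $l$ earlier lines costs at most $l+1$ further lines. For $\Box\in\{L_i,N_i\}$ and $i$-subjective $\sigma$, the inference
$$
\text{from }\ \Box\gamma\ \text{ and }\ \sigma\supset(\gamma\supset\phi)\ \text{ infer }\ \sigma\supset\Box\phi
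\tag{R}
$$
costs a constant number of lines: apply necessitation, distribute twice, and use A4.

We first derive $L_i\lambda_i$. The formula $L_i(L_i\phi\supset\phi)$ follows from $L_i\phi$ by normal modal reasoning, and from $\neg L_i\phi$ with the help of A4. So it has a proof of constant length, and $L_i\lambda_i$ has one of $O(m)$ lines. The same holds for $N_i\nu_i$.

For (a), let $\sigma_h$ be the disjunction of the guesses that do not admit $z_h$. Both $\sigma_h\supset(\lambda_i\supset\neg z_h)$ and $\sigma_h\supset(\nu_i\supset\neg z_h)$ are tautologies. By (R) we obtain $\sigma_h\supset L_i\neg z_h\land N_i\neg z_h$, and the axiom $\Diamond_i z_h$ gives $\neg\sigma_h$. We conjoin these conclusions into one line for each agent. This takes $O(|H|+1)$ lines and is done only once.

For (b), note that $\Theta_a^0$ and $\Theta_b^0$ are tautologies, and suppose that $\Theta_j^k$ has been derived. Given $L_i\phi\in M_i$, let $\sigma$ be the disjunction of the guesses $c$ for which no $k$-allowed $z$ makes $(\lambda_i\land\neg\phi)[c,z]$ true. Then
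$$
\Theta_j^k\supset(\sigma\supset(\lambda_i\supset\phi))
$$
is a tautology, so modus ponens and (R) give $\sigma\supset L_i\phi$. Treat each $N_i\phi\in M_i$ in the same way.

Now $\Theta_i^{k+1}$ is a tautological consequence of these at most $m$ formulas and the line obtained for (a). Each of the $m$ rounds thus takes $O(m)$ lines. ∎

**Lemma 3.4.** *$\Theta_a^m\land\Theta_b^m\supset\alpha$ is a tautology.*

*Proof.* We extend $F^c$ to an $H$-frame that has, for each $k\le m$ and $c\in V_i^k$, a state $s(c,k)$ agreeing with $c$ on all members of $M_i$ of nesting depth at most $k$. For $k=0$ any real state will do.

Let $c\in V_i^{k+1}$. For each $k$-allowed $z$, choose a world $w$ and a guess $d\in V_j^k$ that agree with $z$, and put $y_z=(w,s(d,k))$. Let $s(c,k+1)$ be a new state $s$ with
$$
A(s)=\{y_z: z\text{ is $k$-allowed and }\lambda_i[c,z]\}\ \cup\ \{x_h: h\in H_i\text{ and }\lambda_i[c,z_h]\}.
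$$
Define $B(s)$ likewise from $\nu_i$. By (a), $A(s)\cup B(s)$ contains $x_h$ for every $h\in H_i$, so we still have an $H$-frame.

We verify agreement by induction on the size of $L_i\phi\in M_i$, of depth at most $k+1$. The $i$-modal subformulas of $\phi$ have at $s$ the values given by $c$. Its atoms and $j$-modal subformulas have depth at most $k$, so at $y_z$ they have the values given by $z$, and at $x_h$ those given by $z_h$. Hence $\phi$ has the value $\phi[c,z]$ or $\phi[c,z_h]$ there.

If $c$ makes $L_i\phi$ true, then $\lambda_i$ ensures that $\phi$ holds throughout $A(s)$. Otherwise (b) supplies a counterexample in $A(s)$. The case of $N_i\phi$ is the same.

All subformulas of $\alpha$ have depth at most $m$. So for any $c\in V_a^m$, $d\in V_b^m$ and world $w$, the point $(s(c,m),s(d,m),w)$ realizes $c$, $d$ and $w$ exactly. Since $H$ suffices, $\alpha$ is true there. ∎

**Theorem 3.5.** *There is an absolute constant $C$ such that, for every $t\ge1$ and every valid $\alpha\in\mathcal{ONL}^t$ with $m\ge1$ modal subformulas,*
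$$
\mathrm{wit}(\alpha)\ \le\ \mathrm{len}_\omega(\alpha)\ \le\ \mathrm{len}_t(\alpha)\ \le\ C\,(\mathrm{wit}(\alpha)+m^2).
$$
*In particular, $\mathrm{len}_t(\alpha)=O(2^m)$.*

*Proof.* Given a proof of $\alpha$, put $\neg\beta$ into $H_i$ for each A5 instance $N_i\beta\supset\neg L_i\beta$ that it uses. By Lemma 2.3, $H$ suffices for $\alpha$. This gives the first inequality. The second is trivial, and the third follows from Lemmas 3.3 and 3.4. The last claim follows from Lemma 3.2. ∎

Thus later stages do little to shorten proofs of formulas in $\mathcal{ONL}^t$.

A valid basic formula has witness number $0$. To see this, take the disjoint union of any frame with $F^c$ and add all real possibilities to every $B(s)$. All A5 instances become true, and no basic formula is affected. So valid basic formulas have proofs of $O(m^2)$ lines, and exponential length is due to only-knowing itself.

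## 4 Single-Agent Only-Knowing

In this section and the next we write $L,N,O$ for Alice's operators. A *single-agent subjective* formula is an $a$-subjective formula that does not mention Bob. The typical example is $O\,\mathit{KB}\supset L\phi$. For such formulas the witness number has a simpler description.

Given disjoint sets of worlds $e,e'$, we evaluate a formula *at $(e,e')$* by letting $L$ range over $e$ and $N$ over $e'$. Levesque's semantics is the case $e\cup e'=\mathcal W$.

**Definition 4.1.** Let $\alpha$ be single-agent subjective. A *gap* of $\alpha$ is a set $X\ne\mathcal W$, defined by an objective formula, such that $\alpha$ is false at some $(e,e')$ with $e\cup e'=\mathcal W\setminus X$. If $\alpha$ is valid, then its gaps are nonempty, and $\mathrm{gap}(\alpha)$ is the least size of a set of worlds that meets every gap.

**Theorem 4.2.** *If $\alpha$ is valid and single-agent subjective, with $m\ge1$ modal subformulas, then*
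$$
\mathrm{gap}(\alpha)\le\mathrm{wit}(\alpha)\le\max(\mathrm{gap}(\alpha),1).
$$
*Moreover, $\alpha$ has a proof of $O(\mathrm{gap}(\alpha)+m^2)$ lines in Levesque's system.*

*Proof.* Let $H$ suffice for $\alpha$, and choose a real possibility satisfying each $h\in H_a$. Suppose that the worlds of these possibilities all avoid a gap $X$, with associated pair $(e,e')$. Add to $F^c$ a state $s$ for Alice such that $A(s)$ and $B(s)$ consist of the real possibilities with worlds in $e$ and $e'$, respectively. This is an $H$-frame, and $\alpha$ is false at $s$, a contradiction. Hence $\mathrm{gap}(\alpha)\le|H|$.

Conversely, let $T$ be a nonempty set of worlds that meets every gap. Let $H_a$ consist of their patterns, which here are just their restrictions to the atoms of $\alpha$, and let $H_b=\emptyset$. Suppose that $\alpha$ is false at a state $s$ of an $H$-frame. Let $A_0,B_0$ be the sets of patterns occurring in $A(s),B(s)$. These two sets determine the value of $\alpha$.

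Let $X$ consist of the worlds whose pattern is outside $A_0\cup B_0$. Then $X$ avoids $T$, so $X\ne\mathcal W$. Take an atom $q$ that does not occur in $\alpha$. Let $e$ consist of the worlds with pattern in $A_0\setminus B_0$, together with the $q$-worlds with pattern in $A_0\cap B_0$. Let $e'=\mathcal W\setminus(X\cup e)$. The patterns occurring in $e$ and $e'$ form exactly $A_0$ and $B_0$. So $X$ is a gap avoiding $T$, a contradiction. Hence $H$ suffices.

For this $H$, the derivation in Lemma 3.3 needs no reasoning about Bob, since every $\Theta_b^k$ is $\top$. It is therefore a proof in Levesque's system. ∎

### 4.1 On Other Axiomatizations

One might hope to shorten proofs with better axioms, more rules, or the operator $\mathit{Val}$ of Halpern and Lakemeyer (2001), where $\mathit{Val}(\gamma)$ is true iff $\gamma$ is valid. We now rule out a large class of such attempts. The language may have one agent or two, with or without $\mathit{Val}$.

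**Definition 4.3.** A *rule* has finitely many premises, possibly none, and a conclusion. These are written using constants, connectives, operators, and letters that stand for formulas. A letter may be restricted to objective, basic, $i$-objective or $i$-subjective formulas.

A rule of *width $r$* may also impose an arbitrary side condition on at most $r$ letters, all restricted to objective formulas. A *sound system of width $r$* is any set of such rules whose instances all lead from valid premises to valid conclusions.

Neither the set of rules nor the side conditions need be decidable. Levesque's system has width $1$.

**Theorem 4.4.** *In a sound system of width $r$, every proof of a single-agent subjective formula $\alpha$ has at least $2^{-r}\,\mathrm{gap}(\alpha)$ lines.*

*Proof.* Consider a proof with $\ell$ lines. For each line, the formulas subject to its side condition divide $\mathcal W$, according to their truth values, into at most $2^r$ nonempty *cells*. Choose a world in each cell. If $2^r\ell<\mathrm{gap}(\alpha)$, then some gap $X$ avoids all the chosen worlds.

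Let $\chi$ define $X$, and fix $w_0\notin X$. Define a substitution $\theta$ as follows. For an atom $p$ of $\chi$, let $\theta p$ be $p\lor\chi$ if $p\in w_0$, and $p\land\neg\chi$ otherwise. Leave the other atoms unchanged.

Put $\rho(w)=\{p:w\models\theta p\}$. The map $\rho$ fixes each world outside $X$. It changes each world in $X$ so that it agrees with $w_0$ on the atoms of $\chi$. Its image is therefore $\mathcal W\setminus X$.

Let $(e,e')$ show that $X$ is a gap. The sets $\rho^{-1}(e)$ and $\rho^{-1}(e')$ are complementary, and $\rho$ maps them onto $e$ and $e'$. By induction on subformulas, $\theta\alpha$ has the same value at this complementary pair as $\alpha$ has at $(e,e')$. Hence $\theta\alpha$ is not valid.

We reach a contradiction by showing, by induction on the proof, that $\theta$ sends every line to a valid formula. Consider a line obtained from a rule by putting $\vec\phi$ for the letters in the side condition and $\vec\gamma$ for the other letters. The difficulty is that $\theta\vec\phi$ need not satisfy the side condition.

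Each cell $Y$ of $\vec\phi$ contains a chosen world, which lies outside $X$. So the sets $\rho^{-1}(Y)$ are nonempty, and they are the cells of $\theta\vec\phi$. In the Cantor space $\mathcal W$, the clopen sets are exactly those defined by objective formulas, and any two nonempty clopen sets are homeomorphic. Hence some homeomorphism $f$ of $\mathcal W$ maps each $\rho^{-1}(Y)$ onto $Y$.

Let $\eta,\eta'$ be substitutions of objective formulas for atoms such that
$$
w\models\eta p\iff p\in f(w),
\qquad
w\models\eta'p\iff p\in f^{-1}(w).
$$
Then $\eta\eta'p$ is equivalent to $p$, and $\eta\vec\phi$ is componentwise equivalent to $\theta\vec\phi$. The bijection $f$ induces bijections on $k$-structures that respect membership and complement. By induction on formulas, a model satisfies $\eta\beta$ iff its image satisfies $\beta$. In particular, $\eta\beta$ is valid iff $\beta$ is valid, which also handles the inductive case for $\mathit{Val}$.

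Now instantiate the same rule with $\vec\phi$ and $\eta'\theta\vec\gamma$. This is a legitimate instance: the side condition concerns only $\vec\phi$, and substituting objective formulas for atoms respects the restrictions on letters. For each premise or conclusion $\Psi$ of the rule,
$$
\eta\big(\Psi(\vec\phi,\eta'\theta\vec\gamma)\big)
\quad\text{is equivalent to}\quad
\theta\big(\Psi(\vec\phi,\vec\gamma)\big).
$$
By the induction hypothesis, the premises of the new instance are therefore valid. By soundness so is its conclusion, and hence so is the $\theta$-image of our line. ∎

Combining Theorems 4.2 and 4.4 gives the optimality claimed in the introduction.

**Corollary 4.5.** *Suppose that a single-agent subjective formula with $m\ge1$ modal subformulas has a proof of $\ell$ lines in some sound system of width $r$. Then it has a proof of $O(2^r\ell+m^2)$ lines in Levesque's system.*

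## 5 Autoepistemic Reasoning

Let $\delta$ be a formula whose only operator is $L$. We write $\delta^{(n)}$ for the conjunction of $n$ copies of $\delta$ on disjoint sets of atoms, indexed by $1,\ldots,n$. We first return to the birds.

**Theorem 5.1.** *Let $\delta$ be formula (1). Then $O\delta^{(n)}\supset L\,\mathit{fly}_1$ is valid. Every proof of it has at least $2^{n-1}$ lines in $AX^\omega$, and at least $2^{n-1-r}$ lines in any sound system of width $r$.*

*Proof.* Suppose that $O\delta^{(n)}$ holds at $(e,\mathcal W\setminus e)$. Evaluating the modal subformulas shows that $e$ is defined by the conjunction of all $\mathit{bird}_k$ and some literals over the atoms $\mathit{fly}_k$. If $e$ were empty, no default would apply and this conjunction would be satisfiable. So $e$ is nonempty.

The conjunction does not mention $\mathit{penguin}_k$, so $L\,\mathit{penguin}_k$ is false. It therefore contains no negative literal, and $L\neg\mathit{fly}_k$ is false. Thus the first default applies to every animal, which proves validity.

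For $v\in\{0,1\}^n$ with $v_1=0$, let $R_v$ be the set of worlds in which all animals are birds and $\mathit{fly}_k$ has value $v_k$ for every $k$. Let $e_v$ consist of the worlds of $R_v$ in which all animals are penguins.

When $L$ ranges over $e_v$, the first default applies exactly where $v_k=1$, and the second exactly where $v_k=0$. So $\delta^{(n)}$ is true precisely on $R_v$. At $(e_v,\mathcal W\setminus R_v)$, then, $O\delta^{(n)}$ is true and $L\,\mathit{fly}_1$ is false. The sets $R_v\setminus e_v$ are thus $2^{n-1}$ pairwise disjoint gaps. Apply Theorems 3.5, 4.2 and 4.4. ∎

A proof must exclude every state in which Alice groundlessly believes the animals to be penguins. To exclude one, it must name a world that agrees with her default conclusions in that state, and different states need different worlds. This cost can be computed for every $\delta$.

**Definition 5.2.** Let $e$ be a nonempty set of valuations of the atoms of $\delta$ at which $L\delta$ holds. Its *reduct* is the set of valuations that satisfy $\delta$ when $L$ ranges over $e$; this set contains $e$. Let $\mathcal R$ be the family of all reducts. If $\mathcal R\ne\emptyset$, let $\tau(\delta)$ be the least total of nonnegative weights on valuations that gives every reduct weight at least $1$.

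So $\tau(\delta)$ is the fractional transversal number of $\mathcal R$. It is at least $1$, with equality iff some valuation belongs to all reducts.

For an atom $q$ outside $\delta^{(n)}$, let
$$
\iota_n\ =\ O\delta^{(n)}\land Lq\ \supset\ L\bot .
$$
This says that Alice, unless she is inconsistent, does not believe a fact on which her knowledge base is silent.

**Theorem 5.3.** *Suppose that $\delta$ has a reduct, and let $\tau=\tau(\delta)$. Then $\iota_n$ is valid, and*
$$
\tau^n\ \le\ \mathrm{len}_\omega(\iota_n)\ \le\ \mathrm{len}_1(\iota_n)\ =\ O(n\tau^n+n^2),
$$
*where the constant depends on $\delta$. Every sound system of width $r$ needs at least $2^{-r}\tau^n$ lines.*

*Proof.* For reducts $R_1,\ldots,R_n$, call the set of worlds whose restriction to the $k$th copy lies in $R_k$, for every $k$, a *box*.

Suppose that $\iota_n$ is false at $(e,e')$. Then $e$ is nonempty, and its restriction to each copy satisfies $L\delta$. So $\delta^{(n)}$ is true precisely on a box. A $\neg q$-world of this box is not in $e$, because $Lq$ holds. It is not in $e'$, because $N\neg\delta^{(n)}$ holds. Hence $\iota_n$ is valid, and every gap contains all $\neg q$-worlds of some box.

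Conversely, take a box $Y$ whose factors are the reducts of $e_1,\ldots,e_n$. Let $e$ consist of the $q$-worlds whose $k$th restriction lies in $e_k$ for every $k$. Then $\iota_n$ is false at $(e,\mathcal W\setminus Y)$, so $Y$ contains the gap $Y\setminus e$. Since boxes do not depend on $q$, it follows that $\mathrm{gap}(\iota_n)$ is the least number of worlds needed to meet every box.

We estimate this number by the classical argument for covering products (McEliece and Posner 1971; Lovász 1975). By linear programming duality, there is a probability distribution on $\mathcal R$ under which each valuation is covered with probability at most $1/\tau$. Choose $n$ reducts independently. A given world lies in the resulting box with probability at most $\tau^{-n}$, so at least $\tau^n$ worlds are needed.

In the other direction, normalize optimal weights to a distribution on valuations, and sample the $n$ copies independently. The resulting world lies in a given box with probability at least $\tau^{-n}$. After
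$$
K=\lceil\tau^n(n\ln|\mathcal R|+1)\rceil
$$
independent samples, the expected number of missed boxes is at most $|\mathcal R|^n\exp(-K\tau^{-n})<1$. So $K$ worlds suffice. Theorems 3.5, 4.2 and 4.4 complete the proof. ∎

For these formulas, proofs are thus polynomial exactly when the reducts have a common valuation. The single default $\neg L\neg p\supset p$ has $\tau=1$. Adding the opposite default $\neg Lp\supset\neg p$, as in the Nixon diamond, gives two disjoint reducts and $\tau=2$.

## 6 The Hierarchy of Axiom Systems

We now turn to the second question, whether all stages are needed. For $n\ge1$, let
$$
E_i\ =\ \Diamond_i\bigwedge_{k=1}^n(q_k\equiv L_ip_k).
$$
This is a modal counterpart of the equality formulas of Beyersdorff, Blinkhorn and Hinde (2019). It belongs to $\mathcal{ONL}^1$. It is valid, since some world records the agent's beliefs about $\vec p$ in the atoms $\vec q$.

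For each $v\in\{0,1\}^n$, the worlds with $\vec q=v$ form a gap of $E_a$: take for $e$ the worlds with $\vec q\ne v$ and $\vec p=v$. Hence $\mathrm{gap}(E_a)\ge2^n$. Since $E_a$ has $n+2$ modal subformulas, the bound $O(2^m)$ of Theorem 3.5 is tight.

For $t\ge2$, define
$$
\beta_i^2=N_i\bot\land L_iE_j,
\qquad
\beta_i^{t+1}=\neg L_i\bot\land L_i\beta_j^t,
\qquad
\zeta_{t,n}=\Diamond_a\beta_b^t .
$$
The formula $\zeta_{t,n}$ has $O(n+t)$ symbols.

Call two states of $i$ *$r$-equivalent* if they agree on all $i$-subjective formulas of $\mathcal{ONL}^r$.

**Lemma 6.1.** *Let $s,s'$ be states of $i$ with $A(s)\subseteq A(s')$ and $B(s)=B(s')$. Suppose that each $i$-objective formula of $\mathcal{ONL}^r$ that is true somewhere in $A(s')$ is true somewhere in $A(s)$. Then $s$ and $s'$ are $(r+1)$-equivalent.*

*Proof.* We use induction on the size of a formula $L_i\phi$ or $N_i\phi$ of $\mathcal{ONL}^{r+1}$. Write $\phi$ as a Boolean combination of atoms and modal formulas. Replace its $i$-modal components by their truth values, which by induction are the same at $s$ and $s'$. By (S), the result is an $i$-objective formula of $\mathcal{ONL}^r$. It has a counterexample in $A(s)$ iff it has one in $A(s')$, and the same is trivially true of $B(s)$ and $B(s')$. ∎

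Say that an extension of $F^c$ *$r$-avoids* an $i$-subjective formula $\beta$ if, for each real state $s$ of $i$, it has an $r$-equivalent state $s'$ at which $\beta$ is false.

**Lemma 6.2.** *Suppose that an extension of $F^c$ $r$-avoids a $j$-subjective formula $\beta$.*

1. *By adding states that satisfy all A5 instances, we can make it $(r+1)$-avoid $\neg L_i\bot\land L_i\beta$.*
2. *We can add a state that satisfies the A5 instances of $AX^{r+1}$ and falsifies $\Diamond_i\beta$.*

*Proof.* For each real state $u$ of $j$, choose an $r$-equivalent $u'$ that falsifies $\beta$.

For item 1, given a real state $s$ of $i$, add a state $s'$ with
$$
A(s')=A(s)\cup\{(w,u'):(w,u)\in A(s)\},
\qquad
B(s')=B(s).
$$
It satisfies all A5 instances because $s$ does. By Lemma 6.1 it is $(r+1)$-equivalent to $s$. If $A(s)$ is empty, then $L_i\bot$ holds at $s'$. Otherwise $L_i\beta$ fails there.

For item 2, add a state $s$ with $B(s)=\emptyset$ and $A(s)=\{(w,u'):w\in\mathcal W,\ u\text{ real}\}$. Every satisfiable $i$-objective formula of $\mathcal{ONL}^r$ holds at some real $(w,u)$, and therefore at $(w,u')$. But $\beta$ is false throughout $A(s)$. ∎

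**Theorem 6.3.** *For all $t\ge2$ and $n\ge1$:*

1. *$\zeta_{t,n}$ is an axiom of $AX^{t+1}$;*
2. *it is provable in $AX^t$, and $2^n\le\mathrm{len}_t(\zeta_{t,n})=O(2^n+t)$;*
3. *it is not provable in $AX^{t-1}$.*

*Proof.* Let $\gamma_i^t$ result from $\beta_i^t$ by deleting the innermost conjunct containing $E_a$ or $E_b$. That is, $\gamma_i^2=N_i\bot$ and $\gamma_i^{t+1}=\neg L_i\bot\land L_i\gamma_j^t$. Then $\beta_i^t\in\mathcal{ONL}^t$ and $\gamma_i^t\in\mathcal{ONL}^{t-1}$. The two formulas are equivalent, since $E_a$ and $E_b$ are valid.

**Item 1.** The structure containing all pairs satisfies $\gamma_i^2$. If $e$ satisfies $\gamma_j^t$, then any singleton $\{(w,e)\}$ satisfies $\gamma_i^{t+1}$. So $\gamma_b^t$ and $\beta_b^t$ are satisfiable, and $\zeta_{t,n}$ is an A5 instance of $AX^{t+1}$.

**Item 2.** By Theorem 3.5, $E_a$ and $E_b$ have $AX^1$-proofs of $O(2^n)$ lines. Normal modal reasoning then gives $\Diamond_a\gamma_b^t\supset\Diamond_a\beta_b^t$ in $O(t)$ further lines. The antecedent is an axiom of $AX^t$, which gives the upper bound.

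Now suppose that there is an $AX^t$-proof with fewer than $2^n$ lines. Let $i$ be the agent for whom $\beta_i^2$ occurs in $\beta_b^t$. For each A5 instance for $j$ in the proof, choose a real possibility that witnesses it. Some $v\in\{0,1\}^n$ differs from the value of $\vec q$ at all of these possibilities.

Add to $F^c$ a state $d$ for $j$. Let $A(d)$ consist of the real possibilities with $\vec q\ne v$ and $\vec p=v$, and let $B(d)$ consist of the other real possibilities with $\vec q\ne v$. Then $d$ satisfies the A5 instances for $j$ in the proof. It falsifies $E_j$, because $L_jp_k$ has value $v_k$ at $d$.

We next arrange that the frame $1$-avoids $\beta_i^2$. Let $s$ be a real state of $i$. If $B(s)\ne\emptyset$, take $s'=s$. Otherwise, let $s'$ be a new copy of $s$ with one pair $(w,d)$ added to $A(s')$. Then $s'$ satisfies all A5 instances and falsifies $L_iE_j$.

Any basic $i$-objective $\psi$ true at $(w,d)$ is K45-consistent, since K45 is sound for frames. So $\Diamond_i\psi$ is an axiom and holds at $s$. As $B(s)$ is empty, $\psi$ is true somewhere in $A(s)$. By Lemma 6.1, $s'$ is $1$-equivalent to $s$.

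Applying Lemma 6.2(1) $t-2$ times gives a frame that $(t-1)$-avoids $\beta_b^t$. Lemma 6.2(2) then adds a state that satisfies the A5 instances of $AX^t$ and falsifies $\zeta_{t,n}$. All A5 instances of the proof hold throughout the resulting frame. This contradicts Lemma 2.3.

**Item 3.** Start again from $F^c$, with the same $i$. For each real state $s$ of $i$, add a state $s'$ with $A(s')=A(s)$ and with $B(s')$ the set of all real possibilities. It satisfies all A5 instances, agrees with $s$ on basic formulas, and falsifies $N_i\bot$. So the frame $0$-avoids $\beta_i^2$.

Applying Lemma 6.2(1) $t-2$ times makes it $(t-2)$-avoid $\beta_b^t$. By Lemma 6.2(2), $\zeta_{t,n}$ fails in a frame throughout which all A5 instances of $AX^{t-1}$ hold. ∎

In particular, the completeness theorem of Belle and Lakemeyer cannot be improved by even one stage.

**Corollary 6.4.** *For every $t\ge1$, some valid formula of $\mathcal{ONL}^{t+1}$ is not provable in $AX^t$.*

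*Proof.* The formula $\Diamond_a\gamma_b^{t+1}$ is valid and belongs to $\mathcal{ONL}^{t+1}$. It implies $\zeta_{t+1,1}$ in $AX^1$, and $AX^t$ does not prove the latter. ∎

## 7 Validity and Stronger Axioms

The system $AX'$ of Halpern and Lakemeyer (2001) uses $\mathit{Val}$ and its dual $\mathit{Sat}$. It keeps A1–A4 and both rules. It replaces A5 by
$$
\mathit{Sat}(\neg\alpha)\supset(N_i\alpha\supset\neg L_i\alpha),\quad\text{for $i$-objective }\alpha,
$$
and adds necessitation for $\mathit{Val}$. It also has four groups of axioms that are Boolean combinations of $\mathit{Val}$-formulas. Apart from restrictions on letters, its only side condition belongs to the axiom $\mathit{Sat}(\phi)$, where $\phi$ is a consistent conjunction of literals.

Belle and Lakemeyer (2010) show that $AX'$ proves exactly the formulas valid in their semantics. So $AX'$ is a sound system of width $1$, and the lower bounds of Section 5 apply to it. Although the two calculi have the same theorems without $\mathit{Val}$, their proofs differ in length.

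**Theorem 7.1.** *An $AX'$-proof of $\ell$ lines of a formula without $\mathit{Val}$ yields an $AX^\omega$-proof of at most $3\ell$ lines. Conversely, the axiom $\zeta_{2,n}$ of $AX^3$ needs at least $2^{n-1}-1$ lines in $AX'$.*

*Proof.* In each line, replace every maximal $\mathit{Val}$-subformula by its truth value. This preserves logical equivalence, instances of A1–A4, and applications of the shared rules. The axioms about $\mathit{Val}$, and the conclusions of its necessitation rule, become tautologies. An instance of the modified A5 becomes a tautology if its antecedent is false. Otherwise it follows from an instance of A5, a tautology and modus ponens.

For the converse, add to $AX'$ the rule
$$
\text{from }\ \Diamond_a(N_b\bot\land L_b\sigma)\ \text{ infer }\ \sigma,
\quad\text{for $a$-subjective }\sigma.
$$
It is sound: a structure of Bob that satisfies $N_b\bot$ contains every structure of Alice of the next smaller depth, so it satisfies $L_b\sigma$ only if $\sigma$ is valid. The enlarged system has width $1$ and derives $E_a$ from $\zeta_{2,n}$ in one step. By Theorem 4.4, it needs at least $2^{n-1}$ lines for $E_a$. ∎

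Finally, we show that the restriction on side conditions in Theorem 4.4 cannot simply be dropped. Consider two further axioms.

- **T.** $L_i\alpha\land N_i\alpha\supset\alpha$.
- **A5\*.** $\Diamond_i\bigvee_k(\sigma_k\land\beta_k)$, where the $\sigma_k$ are $i$-subjective, $\bigvee_k\sigma_k$ is a tautology, and each $\Diamond_i\beta_k$ is an A5 instance of the system at hand.

**Proposition 7.2.** *Both axioms are valid. With A5\* added to $AX^t$, every valid formula of $\mathcal{ONL}^t$ with $m\ge1$ modal subformulas has a proof of $O(m^2)$ lines. With T added to $AX^\omega$, every valid formula has a proof of $O(1)$ lines.*

*Proof.* We check validity in $F^c$. At each state some $\sigma_k$ holds, and so does $\Diamond_i\beta_k$, which gives A5\*. For T, suppose that $\alpha$ is false at a point. Replace its $i$-modal components by their values there. The result is an $i$-objective formula that is not valid, and its A5 instance refutes $L_i\alpha\land N_i\alpha$ at that point.

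For the first bound, modify the treatment of (a) in Lemma 3.3. For each guess $c$, let $\beta_c$ be some $z_h$ that $c$ does not admit, or $\top$ if there is none. Put $\psi=\bigvee_c(c\land\beta_c)$, and let $\sigma$ be the disjunction of the guesses that violate (a). Both $\sigma\supset(\lambda_i\supset\neg\psi)$ and $\sigma\supset(\nu_i\supset\neg\psi)$ are tautologies. So (R) and the single axiom $\Diamond_i\psi$ give $\neg\sigma$ in a constant number of lines.

For the second bound, write $\Box_i\gamma$ for $L_i\gamma\land N_i\gamma$. If $\alpha$ is valid, then so is $\Box_b\Box_a\alpha$, and $\Diamond_a\Box_b\Box_a\alpha$ is an instance of A5. From it we obtain $\Diamond_a\Box_a\alpha$ by T and normal modal reasoning, then $\Box_a\alpha$ by A4, and $\alpha$ by T. ∎

The second derivation saves no work, since checking its one instance of A5 amounts to deciding whether $\alpha$ is valid. It shows that the later stages of A5 contain a full validity test. The first derivation identifies what the original axiom lacks: it cannot let the choice of a witness depend on the agent's own beliefs.

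## 8 Conclusions

We have determined the number of lines needed in the propositional calculus of Belle and Lakemeyer, up to a constant factor and a quadratic term. It is the number of possibilities that a proof must exhibit. This number grows exponentially when conflicting defaults are repeated, even if the conflicts never arise in the agent's actual epistemic state. For single-agent subjective formulas, no sound system of bounded width avoids the cost, with or without a validity operator. We have also shown that every stage of the hierarchy is needed, and that consecutive stages from the second on are exponentially separated.

Our upper bounds count lines and not symbols. We leave open how large proofs must be, in symbols, once A5 is replaced by a form that allows witnesses to depend on beliefs.
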